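\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hW}{\widehat{\mathbf{W}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Nsp}{\mathcal{N}^{\mathrm{sp}}}
\newcommand{\Nmf}{\mathcal{N}^{\mathrm{mf}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Gradient Descent on One Hidden Layer Learns Every\\ Norm-Bounded Analytic Deep Network at the Optimal Rate}
\author{Claude}
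\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free risk bounds for gradient descent (GD) on neural networks (NNs) mostly compare GD with predictors that a kernel method can also learn. In this paper, we compare GD with norm-bounded NNs of any depth and any width. We show that, for an activation analytic on a strip, all these networks have a Fourier $\ell_1$ norm bounded independently of the dimension and the widths. It follows that one two-layer student, with a fixed Gaussian hidden layer of polynomial width and a product-form output layer trained by GD, competes with all of them. Its excess risk is $\tO(1/\sqrt n)$ under every distribution and $\tO(1/n)$ under a low-noise condition. We also prove a converse. If a single neuron can be learned at any polynomial rate by an efficient statistical query algorithm, then its activation is analytic on a strip. Hence either all norm-bounded deep networks are learnable at the optimal rate, or even one neuron admits no polynomial rate. For tanh networks with $D$ hidden layers of norm $R$, the student width that is necessary and sufficient for the optimal rate is $n^{\Theta(R^{2D})}$, and no kernel method attains this rate once $R^D$ is large.
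\end{abstract}

\section{Introduction}
Neural networks (NNs) fitted by gradient descent (GD) are the default predictors in much of machine learning, and they often have far more parameters than training examples. A theory of their generalization should say which predictors GD can compete with, and what the extra width is for.

Norm-based bounds \cite{BFT,GRS} suggest a benchmark. They show that multi-layer NNs with bounded weights can be learned at a rate of about $1/\sqrt n$, with little or no dependence on their size. These bounds concern empirical risk minimization, for which the general algorithms take time exponential in a power of the inverse accuracy \cite{ZLWJ}. Kernel methods, and GD in the neural tangent kernel (NTK) regime, run in polynomial time and are optimal for targets in the kernel space \cite{Dan,JGH,Zhou}. For sigmoid or tanh networks, however, the exponent in their rate deteriorates as the weights grow, already for one neuron \cite{SSS}.

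A kernel-free route through algorithmic stability was opened in \cite{RK} and refined in \cite{LJY}. Wang, Lei, Wang, Ying and Zhou \cite{Wang} extended it to two-layer and three-layer NNs of width $m$ with scaling $m^{-c}$. They obtained the rates $1/\sqrt n$ and $1/n$ against comparators with $\|\bW^*\|_2\le m^{1/2-\mu}$, discussed when over-parameterization is needed, and asked what happens for small $\mu$. Their two-layer rates require conditions that imply $c+2\mu>1$. In that range a tanh comparator is within $m^{1-c-2\mu}\to0$ of a linear function, because $|\tanh z-z|\le z^2$. This leaves open whether GD can reach the same rates against networks that remain nonlinear in every layer, and at what width.

\medskip\noindent\textbf{Contributions.} We answer these questions for a two-layer student whose output layer is trained in product form.
\begin{itemize}[leftmargin=*]
\item We show that GD with polynomial width achieves excess risk $\tO(1/\sqrt n)$, and $\tO(1/n)$ in the low-noise case, against norm-bounded networks of any fixed depth with an analytic activation. The bounds hold for every distribution and do not depend on the dimension or on the widths of the comparator. After the first layer, it is enough to bound spectral norms.
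\item The main technical step is that depth can be removed from these networks. If $\|V\|_F$ is bounded and $F$ is analytic on a tube, then $x\mapsto F(Vx)$ has a dimension-free Fourier $\ell_1$ norm on the sphere. Hypercontractivity then shows that polynomially many Gaussian neurons carry this representation with a polylogarithmic $\ell_1$ norm.
\item We prove that the conditions on the activation and on the width are both necessary. Analyticity on a strip is equivalent to efficient learnability, and the exact order of the width exponent for tanh networks is $R^{2D}$. We also show that the question of \cite{Wang} has a negative answer for statistical query algorithms whenever $c+2\mu\le1$.
\end{itemize}

\section{Problem Formulation}
Let $P$ be a distribution on $\R^d\times\R$ and let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample, with $n\ge3$. The population and empirical risks of a predictor $f$ are
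\[
L(f)=\tfrac12\E(f(x)-y)^2,\qquad L_S(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2 .
\]
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and spectral norms. The letter $C$ denotes universal constants, and subscripts show any dependence on parameters. The notation $\tO$ hides powers of $\log n$ and factors independent of $n$, $d$ and $P$.

\begin{ass}[Inputs and labels]\label{a:data}
$\|x\|_2=1$ and $|y|\le1$ almost surely.
\end{ass}
Inputs in the unit ball are reduced to this case by appending one coordinate.

\begin{ass}[Activation function]\label{a:act}
The activation $\sigma:\R\to[-1,1]$ of the comparator is continuous.
\end{ass}
Both assumptions are in force throughout. We call $\sigma$ \emph{strip-analytic} if it has a bounded holomorphic extension to $\{|\im z|<\rho\}$ for some $\rho>0$. The sigmoid, tanh, erf and sine functions are strip-analytic.

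\medskip\noindent\textbf{Multi-layer comparators.} A network with $D$ hidden layers is
\[
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l\le D),\qquad f(x)=a\cdot h_D .
\]
The widths and the biases are arbitrary. For $R\ge1$ we consider two classes.
\begin{itemize}[leftmargin=*]
\item The \emph{spectral class} $\Nsp_{D,R}$ requires $\|W_1\|_F\le R$, $\|W_l\|_{op}\le R$ for $l\ge2$, $\|a\|_2\le1$ and $|f(0)|\le1$.
\item The \emph{mean-field class} $\Nmf_{D,R}$ requires that the rows of $W_1$ have $\ell_2$ norm at most $R$, that the rows of $W_l$ have $\ell_1$ norm at most $R$ for $l\ge2$, and that $\|a\|_1\le1$.
\end{itemize}
The second class contains the networks of \cite{Wang} with $c=1$, first-layer rows of norm at most $R$ and second-layer entries in $[-R,R]$. We will embed both classes in the following one, which does not refer to an architecture.

\begin{definition}[Analytic class]\label{d:H}
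Let $\Lambda\ge1$. A function is \emph{$\Lambda$-basic} if it has the form $x\mapsto F(Vx)$, where $V\in\R^{N\times d}$ for some $N$, $\|V\|_F\le\Lambda$, and $F$ is holomorphic near the tube $\{z\in\C^N:\|\im z\|_2\le1\}$ with $|F(z)|\le1+\|z\|_2$ on this tube. The class $\cH_\Lambda$ consists of the real-valued functions $\sum_{i\ge1}\lambda_if_i$ on the sphere, where each $f_i$ is $\Lambda$-basic and $\sum_i|\lambda_i|\le1$.
\end{definition}

\noindent\textbf{The trained network.} Draw $g_k\sim N(0,I_d)$ and $b_k\sim N(0,1)$ independently, and put $\phi_k(x)=\tanh(g_k\cdot x+b_k)$. The student of width $m$ and scaling $c\in[1/2,1]$ is
\[
f_\bW(x)=\frac1{m^c}\sum_{k=1}^mu_kv_k\phi_k(x),\qquad \bW=(u,v)\in\R^{2m}.
\]
Thus each neuron has an output weight $u_k$ and a gain $v_k$. Both are trained, and the hidden layer is fixed. We write $L(\bW)=L(f_\bW)$, and similarly for $L_S$.

\begin{definition}[Gradient Descent]
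Start from $u=\mathbf0$, $v=\mathbf1$ and iterate $\bW_{t+1}=\bW_t-\eta\nabla L_S(\bW_t)$. Given a horizon $T$ and a level $M\ge m^{1-c}$, let $t^*$ be the largest $t\le T$ such that $\|\bW_s\|_2^2\le8Mm^c$ for all $s\le t$. The output is $\hW=\bW_{t^*}$.
\end{definition}

\noindent\textbf{Target of Analysis.} For $\theta\in\R^m$ let $f^\theta=\sum_k\theta_k\phi_k$. If $\theta$ depends only on the hidden layer, then for every comparator $f$,
\begin{equation}\label{e:dec}
\E L(\hW)-L(f)=\E[L(\hW)-L_S(\hW)]+\E[L_S(\hW)-L_S(f^\theta)]+\E[L(f^\theta)-L(f)].
\end{equation}
The three terms are the generalization, optimization and approximation errors.

Our lower bounds apply to the following learners. A statistical query (SQ) of tolerance $\tau$ \cite{Kearns} submits a function $\psi(x,y)\in[-1,1]$ and receives an arbitrary number within $\tau$ of $\E\psi$.

\begin{definition}[Limited learners]\label{d:lim}
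Let $\alpha\in\mathbb N$ and $\kappa\ge1$. A possibly randomized learner is \emph{$(\alpha,\kappa)$-limited} if it is of one of these types.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It accesses $P$ through at most $n^\kappa$ statistical queries of tolerance $n^{-\alpha}$.
\item It draws at most $n^\kappa$ features with values in $[-1,1]$ independently of $P$, and outputs a linear combination of them with $\ell_1$ norm at most $n^\alpha$. The coefficients may be computed in any way.
\item It is a kernel method: its output lies in the span of $\mathcal K(x_1,\cdot),\dots,\mathcal K(x_n,\cdot)$ for a kernel $\mathcal K$ chosen without using the labels.
\end{enumerate}
\end{definition}
Type (i) includes gradient methods, on any architecture, that tolerate small errors in the population gradient. Type (ii) includes our student with exact empirical gradients and any number of steps, provided $m\le n^\kappa$ and $4M\le n^\alpha$.

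\section{Main Results}
\subsection{Learning the Analytic Class with a Two-layer Network}
We bound the three terms of \eqref{e:dec} in turn. The first two bounds adapt known arguments, and the third is the new step. The proofs are in Appendix~\ref{s:A}.

\begin{theorem}[Generalization error]\label{t:gen}
Let $m\ge n$ and $\Delta_0=M^2(\log m)^4/n$. Then
\[
\E[L(\hW)-L_S(\hW)]\le C\Big(\sqrt{\Delta_0\,\E L_S(\hW)}+\Delta_0\Big).
\]
\end{theorem}

\begin{theorem}[Optimization error]\label{t:opt}
Let $r\ge1$, $M\ge r\log(4mr)+m^{1-c}$ and $\eta=m^c/(12M\sqrt T)$. Then
\[
L_S(\hW)\le\min_{\|\theta\|_1\le r}L_S(f^\theta)+\frac{15M^2}{\sqrt T}.
\]
\end{theorem}

\begin{theorem}[Approximation error]\label{t:app}
Let $f\in\cH_\Lambda$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a complex measure $\nu$ of total variation at most $9e^{13\Lambda^2}$ such that $f(x)=\int e^{i\xi\cdot x}\nu(d\xi)$ on the sphere.
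\item Let $m\ge3$ and $B=Ce^{25\Lambda^2}\sqrt{\log m}$. There is a real function $H(g,b)$ such that, for $(g,b)\sim N(0,I_{d+1})$,
\[
\E|H|\le B,\qquad \E H^2\le B^2\sqrt m,\qquad
\sup_{\|x\|_2=1}\big|\E[H\tanh(g\cdot x+b)]-f(x)\big|\le Bm^{-1/(4000\Lambda^2)} .
\]
\end{enumerate}
\end{theorem}

Combining the three bounds gives our main result.

\begin{theorem}[Excess population risk]\label{t:main}
Let $\Lambda,K\ge1$, $c=1$ and $m\ge n^{2000\Lambda^2}$. With $B$ as in Theorem~\ref{t:app}, take $T=n^2$, $M=2KB\log(8mKB)+1$ and $\eta=m/(12Mn)$. Then, for every $d$ and $P$, and with $L^*=\inf_{f\in K\cH_\Lambda}L(f)$,
\[
\E L(\hW)-L^*\le\sqrt{\Delta L^*}+\Delta,\qquad\text{where }\ \Delta=\frac{K^3e^{C\Lambda^2}(\log m)^7}{n}.
\]
\end{theorem}

\begin{remark}
With $m=\lceil n^{2000\Lambda^2}\rceil$, the running time is polynomial in $n$ and $d$. The excess risk is $\tO(1/\sqrt n)$ in general and $\tO(1/n)$ if $L^*=0$. Up to logarithms, no dimension-free bound has a better dependence on $n$, since $\cH_1$ contains the linear predictors of unit norm \cite{SST}. The term $m^{1-c}$ in Theorem~\ref{t:opt} is the reason for choosing the mean-field scaling $c=1$.
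\end{remark}

\subsection{Multi-layer Neural Networks}
The next theorem shows that Theorem~\ref{t:main} applies to deep comparators. The proofs for this subsection are in Appendix~\ref{s:B}.

\begin{theorem}[Deep networks are in the analytic class]\label{t:deep}
Let $\sigma$ be strip-analytic.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Nsp_{D,R}\subset\cH_\Lambda$ with $\Lambda=(C_\sigma R)^D$. If $\sigma=\tanh$ and $R\ge2$, one can take $\Lambda=4R^D$.
\item $\Nmf_{D,R}\subset K\cH_\Lambda$, where $K$ and $\Lambda$ depend only on $\sigma$, $D$ and $R$.
\end{enumerate}
\end{theorem}

\begin{remark}[Removing depth]
By Theorem~\ref{t:app}(a) and the sampling argument of \cite{Barron}, each of these networks is within $L^2(P)$ distance $\epsilon$ of a two-layer cosine network with $C_{\sigma,D,R}/\epsilon^2$ neurons. So depth cannot improve on the two-layer approximation exponent in these classes. This contrasts with the separations for non-analytic or rapidly oscillating targets \cite{ES,SES}.
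\end{remark}

We now turn to the converse. Let $\mathcal N_0=\{x\mapsto a\sigma(w\cdot x+b):|a|\le1,\ \|w\|_2\le1,\ b\in\R\}$ be the class of single neurons.

\begin{theorem}[Learnability forces analyticity]\label{t:low}
Suppose that, for all large $n$ and all $d\le n$, some $(\alpha,\kappa)$-limited learner has expected risk at most $\inf_{f\in\mathcal N_0}L(f)+n^{-1/\alpha}$ for every $P$. Then $\sigma$ has a bounded holomorphic extension to the strip $|\im z|<1/(C_\alpha\sqrt\kappa)$.
\end{theorem}

\begin{corollary}[Dichotomy]\label{c:dich}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sigma$ is strip-analytic.
\item For all $D$ and $R$, GD has excess risk $\tO(1/\sqrt n)$ relative to $\Nsp_{D,R}\cup\Nmf_{D,R}$, for some $m$ and $T$ polynomial in $n$ and $M$ polylogarithmic in $n$.
\item For some $\alpha$ and $\kappa$, the hypothesis of Theorem~\ref{t:low} holds with SQ learners.
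\end{enumerate}
\end{corollary}

\begin{corollary}[Over-parameterization]\label{c:width}
Let $\sigma=\tanh$ and $R\ge2$, and measure excess risk relative to $\Nsp_{D,R}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item GD achieves excess risk $\tO(1/\sqrt n)$ with $m\le n^{CR^{2D}}$.
\item Every $(\alpha,\kappa)$-limited learner with excess risk at most $n^{-1/\alpha}$ for all large $n$ has $\kappa\ge R^{2D}/C_\alpha$. In particular, no kernel method achieves this rate if $R^{2D}>C_\alpha$.
\end{enumerate}
\end{corollary}

Finally, we return to the norm condition of \cite{Wang}, which bounds only the total norm of the weights.

\begin{proposition}[Small $\mu$]\label{p:mu}
Fix $c\in[1/2,1]$ and $\mu\ge0$ with $c+2\mu\le1$, and fix $\kappa\ge1$. Let $n$ be large, $m\ge n^{1/\kappa}$ and $a\in\{\pm1\}^m$. For every algorithm making $n^\kappa$ statistical queries of tolerance $n^{-\kappa}$, there is a distribution in dimension $\mathcal O(\kappa\log n)$ with
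\[
y=m^{-c}\sum_{k=1}^ma_k\tanh(w_k^*\cdot x),\qquad \sum_{k=1}^m\|w_k^*\|_2^2\le m^{1-2\mu},
\]
on which the expected risk of the algorithm is at least $(C\kappa\log n)^{-6}$.
\end{proposition}

\noindent\textbf{Interpretation of the Results.}
\begin{itemize}[leftmargin=*]
\item Firstly, there are no intermediate polynomial rates. If one neuron can be learned efficiently at some rate $n^{-1/\alpha}$, then networks of every depth can be learned efficiently at the rate $n^{-1/2}$. Two bounded derivatives, as assumed in \cite{RK,LJY,Wang}, are not enough, and neither are infinitely many.
\item Secondly, width far beyond $n$ is useful. A kernel method with infinitely many features still obeys Corollary~\ref{c:width}(b). GD on the product parameterization selects among the neurons, and it needs $n^{\Theta(R^{2D})}$ candidates. An SQ algorithm that moves its hidden weights needs a number of queries of the same form.
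\item Thirdly, the total norm does not decide learnability. At $(c,\mu)=(1,0)$, comparators with $\max_k\|w_k^*\|_2\le R$ are learned at the optimal rate. If the same budget may be concentrated on fewer neurons, Proposition~\ref{p:mu} excludes every polynomial rate for SQ algorithms.
\end{itemize}

\noindent\textbf{Comparison with the Existing Work.}
The stability bounds of \cite{RK,LJY,Wang} train the hidden weights and require $m\gtrsim(\eta T)^{1/c}$. We train the output layer and run for $\eta T\gg m$. The NTK analysis of \cite{Zhou} covers deep students, with targets in the kernel space.

For one sigmoid neuron of norm $R$, the kernel method of \cite{SSS} uses $\exp(\mathcal O(R\log(R/\epsilon)))$ samples and time, while exhaustive search uses few samples and exponential time. These two endpoints are discussed in \cite{SSTr}. Kernel methods also learn $\ell_1$-bounded deep networks in polynomial time for certain entire activations \cite{ZLJ}, and two-layer sigmoid networks with unit-norm neurons \cite{GKKT}. To our knowledge, no polynomial-time algorithm was known to attain the rate $\tO(1/\sqrt n)$ for the classes above. If $F$ in Definition~\ref{d:H} is only Lipschitz, the sample complexity itself is exponential in $1/\epsilon$ \cite{MS}.

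The closest random-feature result is \cite{CMM}, which shows that polynomial width suffices for targets whose coefficient function is in $L^p$ with $p>1$, and that the case $p=1$ is NP-hard. Our Fourier coefficient functions are in $L^1$ but need not be in any $L^p$ with $p>1$. A distribution-free separation between learned and fixed features for a particular Boolean class appears in \cite{Barz}. Our converse is related to \cite{DKPZ}, where polynomial approximation characterizes SQ complexity under Gaussian inputs.

\section{Main Idea of the Proof}
\textbf{The analytic class.}
\emph{Generalization and optimization errors.} GD on the products $u_kv_k$ is a multiplicative update, so it behaves like $\ell_1$ regularization and pays only logarithms of $m$. This is well known \cite{KW,Wood,AW}, and our stopping argument is in the spirit of \cite{VKR}.

\emph{Approximation error.} A Gaussian window is constant on the sphere, so we may multiply $f$ by one before taking the Fourier transform. As in the Paley--Wiener theorem, we then shift the contour, in a direction that depends on the frequency. The shift has the form $(I+j\Sigma)^{-1}g$, with $\Sigma$ proportional to $V^\top V$. Its Jacobian costs only $e^{j\operatorname{tr}\Sigma}$, which is why the dimension disappears. The frequencies that need level $j$ have total mass $e^{-\Omega(j)}$, but their density relative to the Gaussian can be $e^{\Theta(j^2)}$. Sampling them directly would need quasi-polynomial width. We spend part of the decay on further Gaussian smoothing, and hypercontractivity reduces the $L^2$ norm of the density to $e^{\mathcal O(\Lambda^2j)}$. Only levels $j=\mathcal O(\log n)$ matter.

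\medskip\noindent\textbf{Multi-layer NNs.}
Spectral bounds control the imaginary parts of all pre-activations, which handles $\Nsp$. A mean-field network has no such tube uniformly in its width. For $\Nmf$ we use a Banach algebra of functions that can be computed from noisy linear measurements of $x$, and prove a Wiener--L\'evy theorem for it. This step is inspired by the simulation of analytic functions from coin flips \cite{NP}.

For the converse we use planted parity, as in \cite{FPV}. The correlation of a neuron with a parity of order $k$ is a $k$-th finite difference of $\sigma$. Limited learners cannot find the parity, so their guarantee forces these differences to decay geometrically. The theorems of Whitney and Bernstein turn this decay into analyticity.

\section{Conclusion}
A two-layer student trained by GD competes at the optimal rates with all norm-bounded deep networks whose activation is strip-analytic, and this condition is necessary. For tanh networks with bounded spectral norms we determined the required over-parameterization up to a constant factor in the exponent.

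Several questions remain. Our student keeps its hidden layer fixed, and we do not know whether the bounds survive when it is trained. The factor $e^{C\Lambda^2}$ in Theorem~\ref{t:main} is doubly exponential in the depth, and we have not tried to optimize it. Finally, the lower bounds cover the learners of Definition~\ref{d:lim}, and not all polynomial-time algorithms.

\appendix
\section{Proofs for the Analytic Class}\label{s:A}
Define $p\in\R_+^{2m}$ by $p_k^\pm=m^{-c}(v_k\pm u_k)^2/4$. Then $f_\bW=f^{p^+-p^-}$ and $\|p\|_1=m^{-c}\|\bW\|_2^2/2$. In particular, $\|p_t\|_1\le4M$ for $t\le t^*$.

\subsection{Proof of the Generalization Bound}
\begin{proof}[Proof of Theorem~\ref{t:gen}]
We use \cite[Theorem 1]{SST}. It concerns a nonnegative $1$-smooth loss that is bounded by $\bar\ell$ on a class with worst-case Rademacher complexity $\mathcal R$. It states that, with probability at least $1-\delta$, every $f$ in the class satisfies
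\[
L(f)\le L_S(f)+C\big(\sqrt{\Gamma L_S(f)}+\Gamma\big),\qquad \Gamma=\mathcal R^2\log^3n+\bar\ell\log(1/\delta)/n .
\]
Condition on the hidden layer and take the class $\{f^\theta:\|\theta\|_1\le4M\}$, which contains $f_{\hW}$. Here $\bar\ell\le13M^2$ and $\mathcal R\le CM\sqrt{\log(2m)/n}$. With $\delta=1/n$ we get $\Gamma\le C\Delta_0$, and the failure event contributes at most $\bar\ell/n$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of the Optimization Bound}
Let $\gamma=\eta m^{-c}=1/(12M\sqrt T)$ and $G_k=\frac1n\sum_i(f_\bW(x_i)-y_i)\phi_k(x_i)$. One step of GD maps $(u_k,v_k)$ to $(u_k-\gamma G_kv_k,\ v_k-\gamma G_ku_k)$. Index the $2m$ coordinates of $p$ by $j$, and set $G_k^\pm=\pm G_k$. The step becomes
\begin{equation}\label{e:mult}
p_j\leftarrow p_j(1-\gamma G_j)^2,
\end{equation}
where $G$ is the gradient of the convex function $p\mapsto L_S(f^{p^+-p^-})$. We allow inexact gradients, for use in Corollary~\ref{c:dich}.

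\begin{lemma}\label{l:eg}
Let $\mathcal L$ be $L$ or $L_S$, viewed as a function of $p$. Suppose that \eqref{e:mult} uses any $G$ with $\|G-\nabla\mathcal L(p_t)\|_\infty\le\zeta\le1$. Under the conditions of Theorem~\ref{t:opt}, every $\theta$ with $\|\theta\|_1\le r$ satisfies
\[
\min_{t\le t^*}\mathcal L(p_t)\le\mathcal L(f^\theta)+5M\zeta+15M^2/\sqrt T .
\]
\end{lemma}
\begin{proof}
Let $q=(\theta_+,\theta_-)$ and $\Phi_t=\sum_j\big(q_j\log(q_j/p_{t,j})-q_j+p_{t,j}\big)\ge0$. Since $p_{0,j}=m^{-c}/4$, we have $\Phi_0\le M$ and $\|q\|_1\le M$. The inequality $q_j\log(2q_j/p_j)-q_j+p_j/2\ge0$ gives
\begin{equation}\label{e:norm}
\|p_t\|_1\le2\Phi_t+2M .
\end{equation}
For $t\le t^*$ we have $\|G\|_\infty\le4M+2\le6M$, so $\gamma\|G\|_\infty\le1/2$. Use $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, and then convexity:
\begin{align*}
\Phi_{t+1}-\Phi_t&\le2\gamma\langle q-p_t,G\rangle+\gamma^2\|G\|_\infty^2(2\|q\|_1+\|p_t\|_1)\\
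&\le2\gamma\big(\mathcal L(q)-\mathcal L(p_t)+5M\zeta+9M^2/\sqrt T\big).
\end{align*}
If the claim fails, then $\Phi_{t+1}<\Phi_t-M/T$ for all $t\le t^*$. By \eqref{e:norm}, $\|p_{t^*+1}\|_1\le4M$, which forces $t^*=T$. But then $\Phi_T<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
By Lemma~\ref{l:eg} with $\zeta=0$, it suffices to show that $L_S(\bW_t)$ does not increase before time $t^*$. One step changes each prediction by at most $\frac52\gamma\sum_jp_j|G_j|$. By the Cauchy--Schwarz inequality and $\gamma\|p\|_1\le1/3$,
\[
L_S(\bW_{t+1})-L_S(\bW_t)\le\Big(-\frac32+\frac{25}8\gamma\|p\|_1\Big)\gamma\sum_jp_jG_j^2\le0.\qedhere
\]
\end{proof}

\subsection{Proof of the Approximation Bound}
In this subsection $g\sim N(0,I_d)$, $L^p$ norms are taken under the standard Gaussian measure, and $j$ ranges over $\{1,2,4,\dots\}$. Put $\omega_0=5\Lambda$.

\begin{lemma}[Frequency decomposition]\label{l:freq}
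If $f$ is $\Lambda$-basic, there are functions $h_j$ such that, on the sphere,
\[
f(x)=e^{\omega_0^2/2}\sum_j\E\big[h_j(g)e^{i\omega_0g\cdot x}\big],\qquad \|h_j\|_{L^1}\le4e^{-j/5},\qquad\|h_j\|_{L^\infty}\le4e^{j^2/50}.
\]
\end{lemma}
\begin{proof}
Write $f(x)=F(Vx)$, and let $U=V/\omega_0$ and $\Sigma=U^\top U$. Then $\operatorname{tr}\Sigma\le1/25$. Set $\psi(\xi)=F(U\xi)e^{-\xi\cdot\xi/2}$, so that $f(x)=e^{\omega_0^2/2}\psi(\omega_0x)$ on the sphere. Define
\[
h(g)=e^{\|g\|_2^2/2}(2\pi)^{-d/2}\int_{\R^d}\psi(\xi)e^{-ig\cdot\xi}\,d\xi .
\]
Let $s\in\R^d$ satisfy $\|Us\|_2\le1$. By Cauchy's theorem in the direction $s$, we may replace $\xi$ by $\xi-is$ in the integral. For a standard Gaussian $\xi$ we have $\E|F(U\xi-iUs)|\le2+\|U\|_F\le3$. Therefore
\begin{equation}\label{e:shift}
|h(g)|\le3\exp\big(\|g-s\|_2^2/2\big)\qquad\text{whenever }\|Us\|_2\le1 .
\end{equation}
Let $s_j=(I+j\Sigma)^{-1}g$, and note that $Us_j\to0$ as $j\to\infty$. Let $E_j$ be the set of $g$ for which $j$ is the first index with $\|Us_j\|_2\le1$. These sets partition $\R^d$. Put $h_j=h\mathbf 1_{E_j}$.

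On $E_j$ we have $\|g-s_j\|_2=j\|U^\top Us_j\|_2\le j/5$. With \eqref{e:shift} this gives $|h_j|\le3e^{j^2/50}$. For $j=1$ it also gives the $L^1$ bound.

Now let $j\ge2$. On $E_j$ we have $\|Us_{j/2}\|_2>1$. Each eigenvalue $\lambda$ of $\Sigma$ satisfies $(1+j\lambda/2)/(1+j\lambda)\ge1/2$, so $\|Us_j\|_2>1/2$. Substitute $g=(I+j\Sigma)s$, for which $\|g\|_2^2-\|g-s\|_2^2=\|s\|_2^2+2j\|Us\|_2^2$. By \eqref{e:shift},
\[
\|h_j\|_{L^1}\le3\det(I+j\Sigma)\int_{\|Us\|_2>1/2}(2\pi)^{-d/2}e^{-\|s\|_2^2/2-j\|Us\|_2^2}\,ds\le3e^{j/25-j/4}\le3e^{-j/5}.
\]
Thus $h\in L^1$, and Fourier inversion gives $\psi(\xi)=\E[h(g)e^{ig\cdot\xi}]$.
\end{proof}

The next lemma converts plane waves into tanh neurons. Let $\varphi$ be the standard normal density, and for $A\ge1/2$ let $\chi(z)=\int_{-A}^A\varphi(z-s)\,ds$.

\begin{lemma}\label{l:tanh}
For each $\omega\ge0$ there is a function $r_\omega$ such that, for $b\sim N(0,1)$ and all $z\in\R$,
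\[
\E[r_\omega(b)\tanh(z+b)]=e^{i\omega z}\chi(z),\qquad\|r_\omega\|_{L^1}\le CAe^{\omega^2/2},\qquad\|r_\omega\|_{L^2}\le CAe^{(\omega^2+A^2)/2}.
\]
\end{lemma}
\begin{proof}
Let $Y(z)=e^{i\omega z}\chi(z)$, which is entire, and let $\beta(b)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}Y'(b+it)\,dt$. The Fourier transforms of $\beta$ and $\tanh'$ are $\frac i\pi\sinh(\pi\xi/2)\widehat Y(\xi)$ and $\pi\xi/\sinh(\pi\xi/2)$. Hence $\tanh'*\beta=Y'$. Since $\int\beta=0$, both $\tanh*\beta$ and $Y$ vanish at infinity, and so they are equal. Take $r_\omega(b)=\beta(-b)/\varphi(b)$.

From $|\varphi(b+it)|=e^{t^2/2}\varphi(b)$ we get
\[
|\beta(b)|\le Ce^{\pi\omega/2}\big(\omega\chi(b)+\varphi(b-A)+\varphi(b+A)\big).
\]
The bracket is a mixture of shifts $\varphi(\cdot-s)$ with $|s|\le A$ and total mass $2A\omega+2$. Each ratio $\varphi(\cdot-s)/\varphi$ has $L^1$ norm $1$ and $L^2$ norm $e^{s^2/2}$. Finally, $(1+\omega)e^{\pi\omega/2}\le Ce^{\omega^2/2}$.
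\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:app}]
By linearity, it suffices to treat a $\Lambda$-basic $f$ with a complex $H$, and to take real parts at the end. Part (a) follows from Lemma~\ref{l:freq}, since $\sum_j4e^{-j/5}\le9$.

For (b), let $\omega_j^2=\omega_0^2+j/10$ and $\rho_j=\omega_0/\omega_j$. Let $g'=\rho_jg+(1-\rho_j^2)^{1/2}g''$, where $g''$ is an independent standard Gaussian, and put $\tilde h_j(g')=\E[h_j(g)\mid g']$. Since $\|x\|_2=1$,
\[
\E\big[\tilde h_j(g')e^{i\omega_jg'\cdot x}\big]=e^{-(\omega_j^2-\omega_0^2)/2}\,\E\big[h_j(g)e^{i\omega_0g\cdot x}\big].
\]
Consequently
\begin{equation}\label{e:smooth}
f(x)=\sum_je^{\omega_j^2/2}\,\E\big[\tilde h_j(g)e^{i\omega_jg\cdot x}\big],\qquad\|\tilde h_j\|_{L^1}\le4e^{-j/5}.
\end{equation}
Gaussian hypercontractivity \cite[Section 11.1]{OD} states that $\|\tilde h_j\|_{L^2}\le\|h_j\|_{L^{1+\rho_j^2}}$. Interpolate between the two bounds of Lemma~\ref{l:freq}, and use $\rho_j^2\le250\Lambda^2/j$. This gives
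\begin{equation}\label{e:hyper}
\|\tilde h_j\|_{L^2}\le4e^{\rho_j^2j^2/50}\le4e^{5\Lambda^2j}.
\end{equation}
Set $A^2=\frac14\log m$ and $J=\log m/(384\Lambda^2)$, and define
\[
H(g,b)=\sum_{j\le J}e^{\omega_j^2/2}\,\tilde h_j(g)\,r_{\omega_j}(b).
\]
By \eqref{e:smooth}, \eqref{e:hyper} and Lemma~\ref{l:tanh},
\[
\|H\|_{L^1}\le CAe^{25\Lambda^2}\sum_je^{-j/10}\le B,\qquad
\|H\|_{L^2}\le CAe^{25\Lambda^2}e^{A^2/2+6\Lambda^2J}\le Bm^{1/4}.
\]
There are two sources of error. The omitted terms $j>J$ of \eqref{e:smooth} contribute at most $Ce^{13\Lambda^2}e^{-J/10}$. In the retained terms, $e^{i\omega_jg\cdot x}$ is multiplied by $\chi(g\cdot x)$. We have
\[
\E\big(1-\chi(g\cdot x)\big)^2\le\E\big(1-\chi(g\cdot x)\big)=\Pr(|N(0,2)|>A)\le2e^{-A^2/4}.
\]
By \eqref{e:hyper} and the Cauchy--Schwarz inequality, the retained terms contribute at most
\[
Ce^{13\Lambda^2}e^{6\Lambda^2J-A^2/8}=Ce^{13\Lambda^2}m^{-1/64}.
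\]
The sum of the two errors is at most $Bm^{-1/(4000\Lambda^2)}$.
\end{proof}

\subsection{Proof of the Excess Risk Bound}
\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $f\in K\cH_\Lambda$. Apply Theorem~\ref{t:app}(b) to $f/K$, and put $\theta_k=KH(g_k,b_k)/m$. The squared bias and the variance of $f^\theta(x)$ are each at most $K^2B^2/n$. So $\E\|f^\theta-f\|_{L^2(P)}^2\le2K^2B^2/n$.

By Chebyshev's inequality, $\|\theta\|_1>2KB$ has probability at most $m^{-1/2}\le1/n$. On that event replace $\theta$ by $0$, whose risk is at most $1/2$. Since
\[
L(f^\theta)\le L(f)+\sqrt{2L(f)}\,\|f^\theta-f\|_{L^2(P)}+\tfrac12\|f^\theta-f\|_{L^2(P)}^2,
\]
the modified $\theta$ satisfies
\begin{equation}\label{e:comp}
\|\theta\|_1\le2KB,\qquad\E L(f^\theta)\le L(f)+C\big(\sqrt{\Delta_0L(f)}+\Delta_0\big).
\end{equation}
Theorem~\ref{t:opt} with $r=2KB$ gives $\E L_S(\hW)\le\E L(f^\theta)+15M^2/n$. In particular, $\E L_S(\hW)\le C(L(f)+\Delta_0)$. Theorem~\ref{t:gen} and \eqref{e:dec} now yield
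\[
\E L(\hW)\le L(f)+C\big(\sqrt{\Delta_0L(f)}+\Delta_0\big).
\]
Finally, $M^2\le K^3e^{C\Lambda^2}(\log m)^3$. Take the infimum over $f$.
\end{proof}

\section{Proofs for Multi-layer Neural Networks}\label{s:B}
\subsection{Proofs of the Embeddings}
\begin{proof}[Proof of Theorem~\ref{t:deep}(a)]
By Cauchy's estimate, there is $C_\sigma\ge1$ such that $\sigma$ is holomorphic near the strip $|\im z|\le1/C_\sigma$, with $|\sigma'|\le C_\sigma$ on it. Let $\lambda=C_\sigma^DR^{D-1}$ and $V=\lambda W_1$. Let $F(z)$ be the output of the network when $W_1x$ is replaced by $z/\lambda$.

Suppose $\|\im z\|_2\le1$, and let $s_l$ be the Euclidean norm of the imaginary part of the $l$-th pre-activation. Since $\sigma$ is real on $\R$, induction gives $s_{l+1}\le C_\sigma Rs_l$ and $s_l\le1/C_\sigma$ for all $l\le D$. So $F$ is holomorphic near the tube. The chain rule gives $\|\nabla F\|_2\le1$ there, and $|F(0)|=|f(0)|\le1$. Hence $f$ is $(C_\sigma R)^D$-basic.

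For $\sigma=\tanh$, take $\lambda=4R^{D-1}$. For $|s|\le1/2$ we have $|\tanh'(t+is)|\le\sec^2s\le e^{|s|}$. Thus $s_{l+1}\le Re^{s_l}s_l$ as long as $s_l\le1/2$. Since $R\ge2$, induction gives
\[
s_l\le\tfrac14R^{l-D}\exp\Big(\sum_{i<l}s_i\Big)\le\tfrac12R^{l-D}.
\]
Therefore $\sum_ls_l\le1$ and $\|\nabla F\|_2\le e/4\le1$.
\end{proof}

For part (b), call $Z(x)=\E\Psi(Vx+\xi)$ an \emph{atom of cost} $\|V\|_F^2$ if $V\in\R^{N\times d}$, $\xi\sim N(0,I_N)$, and $\Psi:\R^N\to\C$ is measurable with $|\Psi|\le1$. For $0<\delta\le1$ define
\[
\|f\|_{(\delta)}=\inf\Big\{\sum_i|\lambda_i|e^{\delta\,\mathrm{cost}(Z_i)}:f=\sum_{i\ge1}\lambda_iZ_i\Big\}.
\]
This is a quotient of a weighted $\ell_1$ norm, and it dominates the supremum norm. Stacking the matrices shows that a product of atoms is an atom whose cost is the sum of the costs. Constants of modulus at most one are atoms of cost zero. So the functions of finite norm form a unital Banach algebra.

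\begin{lemma}\label{l:alg}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f$ is real and $\|f\|_{(\delta)}<K$, then $f\in K\cH_{1/\sqrt\delta}$.
\item Let $\sigma$ be bounded and holomorphic on $|\im z|<\rho\le1$. If $\|w\|_2\le R$ and $\delta=\rho^2/(16R^2)$, then $\|\sigma(w\cdot x+b)\|_{(\delta)}\le C_\sigma$ for all $b\in\R$.
\item Let $p$ be real with $\|p\|_{(\delta)}<1$, and let $0<r\le1$. If $Y$ is holomorphic near the set $\{\zeta:\operatorname{dist}(\zeta,[-1,1])\le r\}$ and $|Y|\le Y_0$ on this set, then $\|Y\circ p\|_{(r^2\delta/33)}\le4Y_0/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider an atom of cost $\varkappa>0$. The Gaussian convolution $\bar\Psi(z)=\E\Psi(z+\xi)$ extends to an entire function with $|\bar\Psi(z)|\le e^{\|\im z\|_2^2/2}$. So $F(z)=e^{-\delta\varkappa}\bar\Psi(\sqrt{2\delta\varkappa}\,z)$ is bounded by one on the tube. The atom equals $e^{\delta\varkappa}F(V'x)$, where $V'=V/\sqrt{2\delta\varkappa}$ has Frobenius norm at most $1/\sqrt\delta$. Atoms of cost zero are constants, which are basic.

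(b) Take $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and let $\check\psi$ be its inverse Fourier transform. Then $\sigma=\sum_{j\in\mathbb Z}\sigma_j$, where $\sigma_j=\sigma*(e^{ij\cdot}\check\psi)$. Shifting the contour by $\pm i\rho/2$ gives $\|\sigma_j\|_\infty\le C_\sigma e^{-\rho|j|/2}$. Since $\sigma_j$ has spectrum in $[j-1,j+1]$, it is entire and satisfies $|\sigma_j(z)|\le\|\sigma_j\|_\infty e^{(|j|+1)|\im z|}$.

Let $\varkappa_j=2(|j|+1)/\rho$ and $\Psi_j(t)=\E\sigma_j\big(b+(t+i\xi')/\sqrt{\varkappa_j}\big)$, where $\xi'\sim N(0,1)$. Then $|\Psi_j|\le2\|\sigma_j\|_\infty e^{\rho(|j|+1)/4}$. The law of $\xi+i\xi'$ is rotation invariant, so the mean value property gives
\[
\E\Psi_j(\sqrt{\varkappa_j}\,w\cdot x+\xi)=\sigma_j(w\cdot x+b).
\]
This is a multiple of an atom of cost at most $\varkappa_jR^2$, and $\delta\varkappa_jR^2=\rho(|j|+1)/8$. Summing over $j$ proves the claim.

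(c) Absorb phases into the atoms, take real parts, and add a multiple of the zero atom. This gives $p=\sum_i\lambda_iZ_i$, where the $\Psi_i$ are real, $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $\sum_i\lambda_ie^{\delta\,\mathrm{cost}(Z_i)}\le2$. For $z\in\C$ let $\Theta(z)=\max_{t\in[-1,1]}|t+z|$. Then $(Z_i+z)/\Theta(z)$ is an atom with the same cost as $Z_i$. With $\epsilon=r^2/33$, Jensen's inequality gives
\[
\|p+z\|_{(\epsilon\delta)}\le2^\epsilon\Theta(z)\le(1+\epsilon)\Theta(z).
\]
Let $\zeta$ be at distance exactly $r$ from $[-1,1]$, with nearest point $t_0$. Put $\mathsf n=(\zeta-t_0)/r$ and $z=-t_0+8\mathsf n/r$. Then $|\zeta+z|=8/r+r$. For $t\in[-1,1]$ we have $\re((t-t_0)\bar{\mathsf n})\le0$, so
\[
\Theta(z)\le(64/r^2+4)^{1/2}\le8/r+r/4 .
\]
It follows that $\|p+z\|_{(\epsilon\delta)}\le8/r+r/2$. The Neumann series for $\zeta-p=(\zeta+z)-(p+z)$ gives $\|(\zeta-p)^{-1}\|_{(\epsilon\delta)}\le2/r$. Now apply Cauchy's formula $Y\circ p=\frac1{2\pi i}\oint Y(\zeta)(\zeta-p)^{-1}d\zeta$ in the algebra. The contour has length $4+2\pi r<4\pi$.
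\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:deep}(b)]
We claim that each neuron of layer $l$ has $\|\cdot\|_{(\delta_l)}<K_l$, where $\delta_l$ and $K_l\ge1$ depend only on $\sigma$, $R$ and $l$. For $l=1$ this is Lemma~\ref{l:alg}(b). A neuron of layer $l+1$ has the form $\sigma(RK_lp+b)$ with $p$ real and $\|p\|_{(\delta_l)}<1$. Apply Lemma~\ref{l:alg}(c) with $Y(\zeta)=\sigma(RK_l\zeta+b)$ and $r=\rho/(2RK_l)$. This proves the claim. Since $\|a\|_1\le1$, Lemma~\ref{l:alg}(a) finishes the proof.
\end{proof}

\subsection{Proofs of the Lower Bounds}
Fix integers $k,q\ge1$, and index the coordinates of $\R^{kq}$ by $[k]\times[q]$. Let
\[
x=k^{-1/2}\sum_{l=1}^ks_le_{l,j_l},
\]
where the $s_l\in\{\pm1\}$ and $j_l\in[q]$ are independent and uniform. For $v\in\{\pm1\}^{kq}$ put
\[
\chi_v(x)=\prod_ls_lv_{l,j_l},\qquad X_v=\sqrt k\,v\cdot x=\sum_ls_lv_{l,j_l}.
\]
Thus $X_v$ is a sum of $k$ independent signs and $\chi_v$ is their product. Let $P_{v,\epsilon}$ be the law of $(x,\epsilon\chi_v(x))$, where $0<\epsilon\le1$. Inner products below are in $L^2$ of the law of $x$, which does not depend on $v$.

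\begin{lemma}\label{l:sq}
Let $\vartheta\in(0,1/2]$ and $\tau=\vartheta^k$. Suppose that $q\ge4/\vartheta^2$ and $(Q+1)2^{-kq\vartheta^2/4}\le\tau$. Consider one of the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item an algorithm making $Q$ queries of tolerance at least $\tau$;
\item for $\epsilon=1$, a learner of type (ii) with $Q$ features and $\ell_1$ norm at most $\tau^{-1/2}$;
\item for $\epsilon=1$, a kernel method with $n\le1/\tau$ samples.
\end{enumerate}
Then, for some $v$, its expected risk on $P_{v,\epsilon}$ is at least $\epsilon^2(1/2-2\sqrt\tau)$.
\end{lemma}
\begin{proof}
Let $v$ be uniform, and fix $\psi$ with $\|\psi\|\le1$. Then $\langle\psi,\chi_v\rangle$ is a multilinear polynomial of degree $k$ in $v$, with second moment at most $q^{-k}$. Bonami's inequality \cite[Theorem 9.21]{OD} bounds its $L^r$ norm by $((r-1)/q)^{k/2}$ for $r\ge2$. For $r=1+q\vartheta^2/4$ this equals $(\vartheta/2)^k$. Markov's inequality gives
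\begin{equation}\label{e:corr}
\Pr_v\big(|\langle\psi,\chi_v\rangle|>\tau\big)\le2^{-kr}\le\tau/(Q+1).
\end{equation}

(i) Each query can be written as $\psi_0(x)+\psi_1(x)\chi_v(x)$, where $\psi_0$ and $\psi_1$ do not depend on $v$ and $|\psi_1|\le1$. Let the oracle answer $\E\psi_0$ whenever this is valid. Fix the algorithm's randomness. The run in which every answer is $\E\psi_0$ defines $Q$ functions $\psi_1$ and an output $\hat f$, all independent of $v$. By \eqref{e:corr}, with probability at least $1-\tau$ all these answers are valid and $|\langle\hat f,\chi_v\rangle|\le\tau\|\hat f\|$. In that case
\[
2L(\hat f)\ge\epsilon^2-2\epsilon\tau\|\hat f\|+\|\hat f\|^2\ge\epsilon^2(1-\tau^2).
\]

(ii) With probability at least $1-\tau$, every feature has correlation at most $\tau$ with $\chi_v$. Then $L(\hat f)\ge1/2-\langle\hat f,\chi_v\rangle\ge1/2-\sqrt\tau$.

(iii) The output lies in a space of dimension at most $n$ that is independent of $v$. The projection of $\chi_v$ onto this space has expected squared norm at most $nq^{-k}\le\tau$.

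In each case, averaging over $v$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
For large $k$ take
\[
n=16^{\alpha k},\qquad\vartheta=16^{-2\alpha^2},\qquad q=\lceil52\alpha^2\kappa/\vartheta^2\rceil,\qquad Q=n^\kappa .
\]
Then $d=kq\le n$, $\tau=n^{-2\alpha}$ and $\log_2((Q+1)/\tau)\le13\alpha^2\kappa k$. So Lemma~\ref{l:sq} applies to the learner with $\epsilon=1$. On the resulting distribution $P_{v,1}$, the hypothesis gives
\begin{equation}\label{e:inf}
\inf_{f\in\mathcal N_0}L(f)\ge1/2-2n^{-\alpha}-n^{-1/\alpha}\ge1/2-3\cdot16^{-k}.
\end{equation}
Let $0\le h\le2/(k\sqrt q)$ and $b\in\R$. The vector $w=h\sqrt k\,v/2$ has norm at most one, and $w\cdot x=hX_v/2$. Therefore
\[
a:=\E\big[\chi_v\,\sigma(w\cdot x+b+kh/2)\big]=2^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\sigma(b+ih)=:2^{-k}\Delta_h^k\sigma(b).
\]
The neuron $a\sigma(w\cdot x+b+kh/2)$ has risk at most $1/2-a^2/2$. By \eqref{e:inf}, $|\Delta_h^k\sigma(b)|\le3\cdot2^{-k}$.

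We use Whitney's theorem with Sendov's constant \cite{Sendov}. It states that a continuous function on an interval $I$ is within $6\sup|\Delta_h^k\sigma(b)|$ of a polynomial of degree less than $k$, uniformly on $I$. The supremum is over all $b,h$ with $[b,b+kh]\subset I$. Hence there is $k_0$ with the following property. For every interval $I$ of length $2/\sqrt q$ and every $k\ge k_0$, some polynomial $\Pi_k$ of degree less than $k$ has $\sup_I|\sigma-\Pi_k|\le18\cdot2^{-k}$.

By Bernstein's lemma, a polynomial of degree at most $k$ grows by a factor of at most $(3/2)^k$ from $I$ to the Bernstein ellipse of $I$ with parameter $3/2$. So $\Pi_{k_0}+\sum_{k\ge k_0}(\Pi_{k+1}-\Pi_k)$ converges on this ellipse to a holomorphic extension of $\sigma$, with a bound that does not depend on $I$. The ellipse contains the disc of radius $5/(12\sqrt q)$ around the midpoint of $I$. The extensions on overlapping discs agree, and these discs cover the strip $|\im z|<5/(12\sqrt q)$. Finally, $q\le C_\alpha\kappa$.
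\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mu}]
Take $\vartheta=1/2$, $k=\lceil\kappa\log_2n\rceil$, $q=48$ and $Q=2^k$, so that Lemma~\ref{l:sq}(i) applies. Replace the input by $(x,1)/\sqrt2$, which does not affect the lemma. We show that $\epsilon\chi_v$ is an admissible network for some $\epsilon\ge1/(Ck^3)$ independent of $v$.

Let $z_j=2j-k$ for $0\le j\le k$. For $s\in[-1,1]^{k+1}$ define
\[
Y_s(z)=\sum_{j=0}^k\big[\tanh(2(z-z_j)+s_j)-\tanh(2(z-z_j))\big].
\]
Then $Y_s(z_i)=\tanh s_i+E_i(s)$, where $|E_i(s)|\le4\sum_{l\ge1}e^{2-8l}<0.01$. The map with coordinates $\operatorname{artanh}\big((-1)^{k-i}/2-E_i(s)\big)$ sends the cube continuously into itself. At a Brouwer fixed point we get $Y_s(X_v)=\chi_v/2$.

This function is a sum of $2(k+1)$ neurons whose squared weights total at most $N=104k^3q$. For large $n$ we have $m^c\ge N$. Repeat these neurons $\lfloor m^c/N\rfloor$ times, set the remaining weights to zero, and absorb the signs $a_k$ using that $\tanh$ is odd. This uses at most $m$ neurons, and the squared weights total at most $m^c\le m^{1-2\mu}$. The network equals $\epsilon\chi_v$ with $\epsilon=\lfloor m^c/N\rfloor/(2m^c)\ge1/(4N)$. Lemma~\ref{l:sq} gives expected risk at least $\epsilon^2/4$ for large $n$.
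\end{proof}

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{c:dich}]
Theorems~\ref{t:main} and~\ref{t:deep} show that (a) implies (b). Since $\mathcal N_0\subset\Nsp_{1,1}$ and GD is a learner of type (ii), Theorem~\ref{t:low} with $\alpha=3$ shows that (b) implies (a). The same theorem shows that (c) implies (a).

It remains to deduce (c) from (a). Use the parameters of Theorem~\ref{t:main} with $m=\lceil n^{2000\Lambda^2}\rceil$, and run \eqref{e:mult} on the population risk. Obtain each $G_k$ from a query of tolerance $n^{-3}$ to $(f_\bW(x)-y)\phi_k(x)/(5M)$. This gives $\zeta=5Mn^{-3}$. Also query the risk of each iterate up to time $t^*$, with error at most $13M^2n^{-3}$, and output the best one. The number of queries is polynomial in $n$. By Lemma~\ref{l:eg} and \eqref{e:comp}, the excess risk is $\tO(1/\sqrt n)$. So (c) holds with $\alpha=3$.
\end{proof}

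\begin{proof}[Proof of Corollary~\ref{c:width}]
Part (a) is Theorem~\ref{t:main} with $K=1$ and $\Lambda=4R^D$.

For (b), let $\sigma_D$ be the $D$-fold composition of $z\mapsto\tanh(Rz)$. Every single neuron with activation $\sigma_D$ belongs to $\Nsp_{D,R}$. By Theorem~\ref{t:low}, $\sigma_D$ is bounded and holomorphic on $|\im z|<1/(C_\alpha\sqrt\kappa)$.

At $z=it$ with small $t>0$, the pre-activations are $is_1,\dots,is_D$, where $s_1=Rt$ and $s_{l+1}=R\tan s_l\ge Rs_l$. As $t$ increases, $s_D$ is the first to reach $\pi/2$, and it does so at some $t\le\frac\pi2R^{-D}$. There $\sigma_D(it)=i\tan s_D$ is unbounded. Hence $1/(C_\alpha\sqrt\kappa)\le\frac\pi2R^{-D}$, which is the claim after renaming $C_\alpha$. A kernel method is $(\alpha,1)$-limited, which gives the last assertion.
\end{proof}

\end{document}
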